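\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools,bm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\bp}{\bm p}\newcommand{\bv}{\bm v}\newcommand{\bu}{\bm u}
\newcommand{\bd}{\bm d}\newcommand{\bff}{\bm f}\newcommand{\bB}{\bm B}
\newcommand{\be}{\bm e}\newcommand{\bnu}{\bm\nu}\newcommand{\bz}{\bm z}
\newcommand{\bl}{\bm l}\newcommand{\bn}{\bm n}\newcommand{\bg}{\bm g}
\newcommand{\bw}{\bm w}\newcommand{\bze}{\bm\zeta}\newcommand{\bpsi}{\bm\psi}
\newcommand{\bxi}{\bm\xi}\newcommand{\bP}{\bm P}
\newcommand{\D}{\mathcal D}\newcommand{\Z}{\mathcal Z}
\newcommand{\sym}{\operatorname{sym}}\newcommand{\proj}{\operatorname{proj}}
\begin{document}
\title{An Exact Scalar Condition for Prescribed-Performance Tracking of Second-Order Systems Under Degraded Actuation}
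\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weakened actuator may be unable to hold a tracking error within prescribed bounds. We determine when it can, for multivariable second-order systems with a Euclidean input limit, a known time-varying bound on the uncertain acceleration, and a known lower effectiveness profile that may vanish. On a finite horizon, with the onset states specified by two error norms, some causal controller retains the position and linear auxiliary-velocity bounds with a margin if and only if a family of scalar linear inequalities is solvable. The inequalities are the same in every dimension, and a Lipschitz projected radial feedback succeeds whenever they hold. For a single onset state, the test is exact up to scaling that state by the optimal factor $\pi/4$. For losses of unknown timing with mean net authority $\bar a$ and deficit $\sigma$, a moving-average feedback started from zero error attains every position radius above $\sigma^2/\bar a$. No smaller bound depending only on $\sigma$ and $\bar a$ is possible.
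\end{abstract}
\begin{IEEEkeywords}
Actuator degradation, differential games, input constraints, prescribed performance, robust control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{rescribed} performance control \cite{Bechlioulis2008} and funnel control \cite{Ilchmann2002} take a time-varying error bound as their specification. High gain enforces such a bound for large classes of uncertain systems. When the input is limited, some bounds cannot be enforced by any controller.

One response is to relax the bound during saturation \cite{Berger2024,Trakas2026,Ni2026}. For bounds that must stay fixed, sufficient input levels are known for funnel control with relative degree two \cite{Hackl2013}, for the bang-bang funnel controller \cite{Liberzon2010}, and for approximation-free designs \cite{Mishra2022}. Gadginmath et al.\ \cite{Gadginmath2026} characterize pointwise feasibility of a barrier program on a shrinking tube and leave recursive feasibility open.

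The closest work is that of Dong, Guo, and Berger \cite{Dong2026}. They let the effectiveness fall so far that the disturbance temporarily dominates the input. Their preservation theorem \cite[Thm.~2]{Dong2026} is a sufficient condition under which one projected radial feedback retains a position bound and an auxiliary-velocity bound. They compute the true input requirement for a scalar plant with constant effectiveness and constant bounds. There, their sufficient level is $6.78$ to $7.83$ times the requirement.

Differential game theory describes robust feasibility through families of sets in the full state space \cite{Pontryagin1967,Bertsekas1971,Krasovskii1988}. When both players act through balls and there is a single terminal target, the game is of single type and admits explicit solutions \cite{Ukhobotov2011,Izmestyev2018}. A funnel imposes a target at every time, and these targets compete for the same input. Testing them separately can accept a profile under which no controller keeps the error bounded (Proposition~\ref{prop:limits}). This paper makes two contributions.
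\begin{enumerate}
\item \emph{A necessary and sufficient condition in every dimension.} For an arbitrary known effectiveness profile on a finite horizon, and onset states specified by two error norms, Theorem~\ref{thm:exact} reduces preservation of the bounds to scalar linear inequalities. A projected radial feedback succeeds whenever any causal controller does. For piecewise constant losses starting from zero error, this gives the exact loss duration and recovery time.
\item \emph{A sharp radius for losses of unknown timing.} Under an integral bound on the loss, Theorem~\ref{thm:blind} gives a feedback that does not use the profile. Its position radius has the best constant over that class of losses.
\end{enumerate}
The tubes and the aiming rule used below are convex versions of the stable bridges and extremal aiming of Krasovskii and Subbotin \cite{Krasovskii1988}. The new steps are the description of planar tubes by scalar envelopes and their transfer to every dimension. The transfer adapts to support functions the Gaussian averaging used in the Marcinkiewicz--Zygmund theorem \cite{MZ1939}.

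\section{System and Controller}\label{sec:model}
\subsection{Model and Bounds}
As in \cite{Dong2026}, the plant is
\begin{equation}
 \dot\bp=\bv,\quad
 \dot\bv=\bff(t,\bp,\bv)+\eta(t)\bB(t,\bp,\bv)\bu+\bd(t),
 \label{eq:plant}
\end{equation}
with $\bp,\bv,\bu\in\R^m$, $\|\bu\|\le U$, and $0\le\eta_L(t)\le\eta(t)\le\bar\eta$, where $U,\bar\eta>0$. Time ranges over $I=[t_a,t_b]$ or $I=[t_a,\infty)$, and norms are Euclidean. For a reference $\bp_d$, put $\be=\bp-\bp_d$, $\bnu=\bv-\dot\bp_d$, and $\bz=(\be,\bnu)$. The requirements are
\begin{equation}
 \|\bw_j\|<\rho_j(t),\quad
 \bw_j=\kappa_j(t)\be+\mu_j\bnu,\quad j=1,\dots,N,
 \label{eq:objective}
\end{equation}
where $N\ge2$. The first is the position bound, with $\kappa_1=1$ and $\mu_1=0$. The others are auxiliary-velocity bounds, with $\kappa_j\ge0$ and $\mu_j=1$. Let $\D(t)$ be the compact set of errors with $\|\bw_j\|\le\rho_j(t)$ for all $j$.

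\begin{assumption}[Admissible plants]\label{ass:model}
The functions $\bff$ and $\bB$ are defined on an open set of states containing those with $\bz\in\D(t)$, $t\in I$. They are measurable in time and locally Lipschitz in the state, with locally bounded values and Lipschitz constants. For $\bz\in\D(t)$,
\begin{equation}
 \|\bff+\bd-\ddot\bp_d\|\le M(t),\qquad
 \sym(\bB)\succeq b_-\bm I_m,
 \label{eq:bounds}
\end{equation}
where $b_->0$ and $\sym(\bB)=(\bB+\bB\T)/2$. The signals $\bd,\eta,\eta_L,M$ are measurable and locally bounded. The state is measured, and $U,\bar\eta,b_-,\eta_L,M$ are known.
\end{assumption}

\begin{assumption}[Reference and radii]\label{ass:reference}
The reference lies in $W^{2,\infty}_{\rm loc}$. The functions $\kappa_j$ and $\rho_j$ are continuous, with $\sup_I\kappa_j<\infty$ and $\inf_I\rho_j>0$.
\end{assumption}

Both assumptions are in force throughout. In the \emph{position-only problem}, the plant is defined and satisfies \eqref{eq:bounds} at all states, and only the bound $j=1$ is required. We then take $N=2$ and $\kappa_2=0$, with no prescribed $\rho_2$.

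The data enter our conditions through the \emph{net authority}
\begin{equation}
 a(t)=\eta_L(t)b_-U-M(t),
 \label{eq:authority}
\end{equation}
which may change sign arbitrarily often. Lower bounds use the admissible \emph{test plants}
\begin{equation}
 \ddot\be=\eta_L(t)b_-\bu+\bd(t),\qquad\|\bd(t)\|\le M(t).
 \label{eq:test}
\end{equation}
Since these have $\bB=b_-\bm I_m$, an added bound $\|\bB\|\le b_+$ with $b_+\ge b_-$ changes none of the results.

A \emph{causal controller} is any rule that produces a measurable input with $\|\bu\|\le U$ and has the following property on \eqref{eq:test}: from a common initial state, disturbances that agree up to time $t$ give the same trajectory up to time $t$. It may have memory and may use the future of all known data. It \emph{retains the bounds from} a set $\Z_0$ if there is $\chi<1$ such that, for all admissible plants and all $\bz(t_a)\in\Z_0$, the solution exists on $I$ and satisfies $\|\bw_j\|\le\chi\rho_j$ for every $j$.

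Two differences from \cite{Dong2026} delimit our exactness claims. First, a state-dependent nominal drift is used here only through $M$, as in \cite[Thm.~1]{Dong2026}. Second, the auxiliary error of \cite{Dong2026} is nonlinear:
\begin{equation}
 \be_v=\bnu+\frac{k_p\be}{\rho_1^2-\|\be\|^2+\epsilon_p}.
 \label{eq:source_aux}
\end{equation}
By convexity, $\|\be_v\|<\rho_2$ follows from \eqref{eq:objective} with $\kappa_2=k_p/(\rho_1^2+\epsilon_p)$, $\kappa_3=k_p/\epsilon_p$, and $\rho_3=\rho_2$. For this nonlinear bound we therefore obtain a sufficient condition only.

\subsection{Projected Radial Feedback}
Let $\Z(t)\subset\R^{2m}$ be nonempty compact convex sets, uniformly bounded on compact time intervals. Their support functions are $H_t(\bl_1,\bl_2)=\max_{\bz\in\Z(t)}(\bl_1\T\be+\bl_2\T\bnu)$. We call $\Z$ an \emph{$a$-tube} if, for all $t\le s$ in $I$ and all $\bl=(\bl_1,\bl_2)$,
\begin{equation}
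\begin{gathered}
 H_t(\bl_1,\bpsi(t))\le H_s(\bl_1,\bl_2)+\int_t^s a(r)\|\bpsi(r)\|\,dr,\\
 \bpsi(r)=\bl_2+(s-r)\bl_1 .
\end{gathered}\label{eq:tube}
\end{equation}
The definition applies to any locally bounded measurable function in place of $a$. Along every trajectory,
\begin{equation}
 \bl\T\bz(s)=\bl_1\T\be(t)+\bpsi(t)\T\bnu(t)+\int_t^s\bpsi\T\dot\bnu\,dr.
 \label{eq:adjoint}
\end{equation}

Fix $\lambda>0$. We measure distances with the quadratic form
\[
 \|\bz\|_\lambda^2=\bz\T\bP\bz=\|\bnu+\lambda\be\|^2+\lambda^2\|\be\|^2
\]
used in \cite[Prop.~2]{Dong2026}. Let $\hat\bz=(\hat\be,\hat\bnu)$ be the point of a tube $\Z(t)$ nearest to $\bz$, and let $W=\|\bz-\hat\bz\|_\lambda$. For $h>0$, the feedback is
\begin{equation}
\begin{gathered}
 \bm\alpha=\dot\bp_d+\hat\bnu-\lambda(\be-\hat\be),\qquad\bze=\bv-\bm\alpha,\\
 \bu=\proj_{\mathbb B_U}(-U\bze/h),
\end{gathered}\label{eq:controller}
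\end{equation}
where $\proj_{\mathbb B_U}$ is the projection onto the ball of radius $U$. As in \cite{Dong2026}, the command opposes a velocity error. The difference lies in the virtual velocity $\bm\alpha$.

Projections onto convex sets are nonexpansive, so \eqref{eq:controller} is globally Lipschitz in the state. Convex duality gives
\begin{equation}
 \tfrac12W^2=\max_{\bl}\bigl\{\bl\T\bz-H_t(\bl)-\tfrac12\bl\T\bP^{-1}\bl\bigr\}.
 \label{eq:dual}
\end{equation}
The maximizer $\bP(\bz-\hat\bz)$ is the gradient of $W^2/2$ in $\bz$. By \eqref{eq:tube}, the function $H_t(\bl_1,\bl_2-t\bl_1)+\int_{t_a}^ta(r)\|\bl_2-r\bl_1\|dr$ is nondecreasing in $t$. Hence $H_t(\bl)$ is measurable in $t$ and continuous in $\bl$. By \eqref{eq:dual}, $W$ and $\hat\bz$ are measurable in $t$. The closed loop thus has unique local Carath\'eodory solutions.

\section{Main Results}\label{sec:results}
\subsection{Worst-Case Envelopes}
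An \emph{envelope} is a tuple $E=(E_1,\dots,E_N)$ of nonnegative, locally bounded functions on $I$. For $t\le r\le s$, define
\begin{equation}
\begin{aligned}
 \psi_j(r,s)&=\mu_j+\kappa_j(s)(s-r)\ge0,\\
 R_j(t,s)&=E_j(s)+\int_t^s\psi_j(r,s)a(r)\,dr.
\end{aligned}\label{eq:R}
\end{equation}
Let $K(t)$ be the set of $(x,y)\in\R^2$ such that
\begin{equation}
 |\kappa_j(s)x+\psi_j(t,s)y|\le R_j(t,s)
 \label{eq:K}
\end{equation}
for all $j$ and all $s\ge t$ in $I$. This set is closed, convex, and symmetric about the origin. The choice $s=t$ shows that it is bounded, uniformly on compact intervals.

We call $E$ \emph{consistent} if for every $t\in I$ there is a number $V(t)$ with $(E_1(t),V(t))\in K(t)$. For $j=1$, this means
\begin{equation}
 |E_1(t)+(s-t)V(t)|\le E_1(s)+\int_t^s(s-r)a(r)\,dr.
 \label{eq:consistent}
\end{equation}
Consistency is a family of linear inequalities in $(E,V)$, and it does not involve $m$.

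\begin{proposition}[Necessity]\label{prop:necessary}
Apply a causal controller to all test plants from a nonempty bounded set $\Z_0$. Let $E_j(t)$ be the supremum of $\|\bw_j(t)\|$ over the resulting trajectories. Then $E$ is consistent, and
\begin{equation}
 (\bn\T\be(t),\bn\T\bnu(t))\in K(t)
 \label{eq:shadow}
\end{equation}
for every such trajectory and every unit vector $\bn$. The closed convex hulls of the sets of states reached at each time form an $a$-tube.
\end{proposition}
\begin{IEEEproof}
The accelerations in \eqref{eq:test} are locally bounded, so the same holds for $E$ and the reached sets. Fix a trajectory, times $t\le s$, and $\bl$. On $(t,s]$, replace the disturbance by $M\bpsi/\|\bpsi\|$, taken as zero where $\bpsi=\bm0$. By causality, the new trajectory $\bz'$ satisfies $\bz'(t)=\bz(t)$. It also satisfies $\bpsi\T\dot\bnu'\ge-a\|\bpsi\|$ on $(t,s]$. From \eqref{eq:adjoint},
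\[
 \bl_1\T\be(t)+\bpsi(t)\T\bnu(t)\le\bl\T\bz'(s)+\int_t^sa\|\bpsi\|\,dr.
\]
Taking suprema gives \eqref{eq:tube}. The choices $\bl=\pm(\kappa_j(s)\bn,\mu_j\bn)$ give \eqref{eq:shadow}. The first coordinates of the points in \eqref{eq:shadow} have supremum $E_1(t)$. Since $K(t)$ is compact, it contains a point with that first coordinate.
\end{IEEEproof}

\subsection{Tubes and Preservation}
The converse has three steps. We turn a consistent envelope into a planar tube, transfer the tube to $\R^{2m}$, and show that the feedback follows it. The first two steps hold for any locally bounded measurable $a$. Write $k_t$ for the support function of $K(t)$.

\begin{proposition}[The planar tube]\label{prop:planar}
If $E$ is consistent and $\inf_IE_1>0$, then $K$ is an $a$-tube for $m=1$.
\end{proposition}
\begin{IEEEproof}
Fix a compact interval $I'\subset I$ and an affine function $\psi$ with slope $-l_1$. We must prove
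\begin{equation}
 k_t(l_1,\psi(t))\le k_s(l_1,\psi(s))+\int_t^sa|\psi|\,dr
 \label{eq:planar}
\end{equation}
for $[t,s]=I'$. Such inequalities add over adjacent intervals, and $k_t$ is even. After splitting $I'$ at the zero of $\psi$, we may assume $\psi\ge0$ on $I'$.

Take any $t<s$ in $I'$ and $(x,y)\in K(t)$. Put $J=\int_t^s(s-r)a(r)dr$ and
\[
 x^-=x+(s-t)y-J,\qquad y^-=y-\int_t^sa(r)\,dr.
\]
For $r\le s\le s'$, we have $\psi_j(r,s')=\psi_j(s,s')+\kappa_j(s')(s-r)$. Therefore
\begin{equation}
\begin{aligned}
 &\kappa_j(s')x^-+\psi_j(s,s')y^-\\
 &\quad=\kappa_j(s')x+\psi_j(t,s')y-\int_t^s\psi_j(r,s')a(r)\,dr\\
 &\quad\le R_j(s,s').
\end{aligned}\label{eq:upper}
\end{equation}
Thus $(x^-,y^-)$ satisfies the upper half of each inequality defining $K(s)$. Moreover, \eqref{eq:K} with $j=1$ gives $|x^-|\le E_1(s)+2|J|$.

Let $\theta=E_1(s)/(E_1(s)+2|J|)\in(0,1]$. Since $K(s)$ is nonempty, all $R_j(s,s')$ are nonnegative. Hence $(\theta x^-,\theta y^-)$ still satisfies the upper inequalities, and $|\theta x^-|\le E_1(s)$. By consistency, $K(s)$ contains the segment joining $\pm(E_1(s),V(s))$. It therefore contains a point $(\theta x^-,y')$. We claim that
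\[
 \bigl(\theta x^-,\max\{y',\theta y^-\}\bigr)\in K(s).
\]
Both candidates for this point satisfy the upper inequalities. The lower inequalities hold at $(\theta x^-,y')$ and persist when the second coordinate increases, because $\psi_j\ge0$. This proves the claim.

Since $\psi(s)\ge0$, it follows that $\theta(l_1x^-+\psi(s)y^-)\le k_s(l_1,\psi(s))$. Equivalently,
\[
 l_1x+\psi(t)y-\int_t^sa\psi\,dr\le\Bigl(1+\frac{2|J|}{E_1(s)}\Bigr)k_s(l_1,\psi(s)).
\]
Maximizing over $K(t)$ gives \eqref{eq:planar} with an error at most $C(s-t)^2$, where $C$ is uniform on $I'$. Sum over a partition of $I'$ and let its mesh tend to zero.
\end{IEEEproof}

The condition in \cite[Thm.~2]{Dong2026} uses the onset state through two error norms. Correspondingly, for $x_0,y_0\ge0$ and $\kappa_0\in\R$, we consider
\begin{equation}
 \Z_0=\{\bz:\|\be\|\le x_0,\ \|\bnu+\kappa_0\be\|\le y_0\}
 \label{eq:onset_set}
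\end{equation}
and the onset condition
\begin{equation}
 (x_0,-\kappa_0x_0\pm y_0)\in K(t_a)\quad\text{for both signs}.
 \label{eq:onset}
\end{equation}

\begin{proposition}[Transfer to dimension $m$]\label{prop:lift}
Let $E$ be consistent with $\inf_IE_1>0$, and let $\bg$ be a standard Gaussian vector in $\R^m$. Then
\begin{equation}
 H_t(\bl_1,\bl_2)=\sqrt{\pi/2}\;\mathbb E\,k_t(\bg\T\bl_1,\bg\T\bl_2)
 \label{eq:lift}
\end{equation}
is the support function of an $a$-tube $\Z$ with the following properties.
\begin{enumerate}
\item[(a)] On $\Z(t)$, $\|\bw_j\|\le E_j(t)$ for every $j$.
\item[(b)] If \eqref{eq:onset} holds, then $\Z(t_a)$ contains the set \eqref{eq:onset_set}.
\item[(c)] If $(\bn\T\be,\bn\T\bnu)\in K(t_a)$ for all unit vectors $\bn$, then $\frac\pi4(\be,\bnu)\in\Z(t_a)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
The function \eqref{eq:lift} is finite and sublinear, so it supports a nonempty compact convex set. These sets are locally bounded because the sets $K(t)$ are. For every vector $\bm c$,
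\begin{equation}
 \sqrt{\pi/2}\;\mathbb E|\bg\T\bm c|=\|\bm c\|.
 \label{eq:gauss}
\end{equation}
Apply \eqref{eq:planar} to the affine function $\bg\T\bpsi$ and take expectations. By Fubini's theorem and \eqref{eq:gauss}, the result is \eqref{eq:tube}. The sign of $a$ plays no role, since \eqref{eq:gauss} is an identity.

For (a), evenness of $k_t$ and \eqref{eq:gauss} give $H_t(\kappa_j\bn,\mu_j\bn)=k_t(\kappa_j,\mu_j)\le E_j(t)$ for every unit $\bn$, with $\kappa_j=\kappa_j(t)$.

For (b), condition \eqref{eq:onset} and symmetry give $k_{t_a}(c_1,c_2)\ge x_0|c_1-\kappa_0c_2|+y_0|c_2|$. Hence $H_{t_a}(\bl)\ge x_0\|\bl_1-\kappa_0\bl_2\|+y_0\|\bl_2\|$, which is the support function of \eqref{eq:onset_set}.

For (c), the case $m=1$ follows from $\Z=K$. For $m\ge2$, let $\bm\Pi$ be the orthogonal projector onto a plane containing $\be$ and $\bnu$. Put $\bn=\bm\Pi\bg/\|\bm\Pi\bg\|$. This vector is uniform on a circle and independent of $\|\bm\Pi\bg\|$ and $\bg-\bm\Pi\bg$. Since $\mathbb E\|\bm\Pi\bg\|=\sqrt{\pi/2}$, we have $\mathbb E[\bg\bn\T]=\tfrac12\sqrt{\pi/2}\,\bm\Pi$. Taking expectations in
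\[
 k_{t_a}(\bg\T\bl_1,\bg\T\bl_2)\ge\bl_1\T\bg\,\bn\T\be+\bl_2\T\bg\,\bn\T\bnu
\]
gives $H_{t_a}(\bl)\ge\frac\pi4(\bl_1\T\be+\bl_2\T\bnu)$ for all $\bl$.
\end{IEEEproof}

\begin{proposition}[Distance to a tube]\label{prop:aim}
Let $\gamma>0$, and let $\Z$ be an $(a-\gamma)$-tube with $\bz(t_a)\in\Z(t_a)$. Suppose
\begin{equation}
 0<\varepsilon\le\frac{\gamma}{4\lambda},\qquad
 0<h\le\frac{4\lambda\varepsilon^2}{\bar\eta b_-U},
 \label{eq:gains}
\end{equation}
and that \eqref{eq:objective} holds at all $(t,\bz)$ with $W\le\varepsilon$. Then, for every admissible plant, the solution under \eqref{eq:controller} exists on $I$ and satisfies $W\le\varepsilon$.
\end{proposition}
\begin{IEEEproof}
Consider a compact interval starting at $t_a$ on which the solution exists and lies in $\D(t)$. Put $\phi=W^2/2$. For $t<s$, let $\bl$ be the maximizer in \eqref{eq:dual} at time $s$. Use $\bl'=(\bl_1,\bpsi(t))$ as a competitor at time $t$. Then \eqref{eq:tube} and \eqref{eq:adjoint} give
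\begin{equation}
\begin{aligned}
 \phi(s)-\phi(t)\le{}&\int_t^s\bigl[\bpsi\T\dot\bnu+(a-\gamma)\|\bpsi\|\bigr]dr\\
 &+\tfrac12(\bl')\T\bP^{-1}\bl'-\tfrac12\bl\T\bP^{-1}\bl.
\end{aligned}\label{eq:increment}
\end{equation}
The right-hand side is at most $C(s-t)$ for a constant $C>0$. Thus $\phi(t)-Ct$ is nonincreasing. In particular, $\dot\phi$ exists almost everywhere and $\phi(s)-\phi(t)\le\int_t^s\dot\phi\,dr$.

Write $\bz-\hat\bz=(\tilde\be,\tilde\bnu)$. Then $\bl_2=\bze$, $\bl_1=\lambda(\bze+\lambda\tilde\be)$, and $\tilde\bnu=\bze-\lambda\tilde\be$. Divide \eqref{eq:increment} by $s-t$ and let $t\uparrow s$. For almost every $s$,
\[
 \dot\phi\le\bze\T\dot\bnu+(a-\gamma)\|\bze\|+\bl_1\T\tilde\bnu,
\]
where $\bl_1\T\tilde\bnu=2\lambda\|\bze\|^2-\lambda W^2$. The command is a nonpositive multiple of $\bze$, so \eqref{eq:bounds} gives
\[
\begin{aligned}
 \bze\T\dot\bnu&\le M\|\bze\|-\eta_Lb_-U\|\bze\|\min\{1,\|\bze\|/h\}\\
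 &\le-a\|\bze\|+\bar\eta b_-Uh/4.
\end{aligned}
\]
With \eqref{eq:gains}, we obtain
\[
 \dot\phi\le\lambda(\varepsilon^2-W^2)+\|\bze\|(2\lambda\|\bze\|-\gamma).
\]
The last term is nonpositive when $W\le2\varepsilon$, since $\|\bze\|\le W$.

If $W(t)\le\varepsilon$, then $W\le2\varepsilon$ for a further time $3\varepsilon^2/(2C)$. During that time, $\mathrm e^{2\lambda r}(\phi(r)-\varepsilon^2/2)$ obeys a one-sided Lipschitz bound of the same kind as $\phi$ and has a nonpositive derivative almost everywhere. It is therefore nonincreasing, and $W\le\varepsilon$ persists. Starting from $W(t_a)=0$, finitely many such steps cover the interval.

Thus \eqref{eq:objective} holds strictly at the end of any such interval, which excludes a first boundary contact. On bounded intervals the state stays in a compact subset of the plant domain, so the solution extends to all of $I$.
\end{IEEEproof}

\begin{theorem}[Exact condition for preservation]\label{thm:exact}
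Under Assumptions~\ref{ass:model}--\ref{ass:reference}, let $m\ge1$, $I=[t_a,t_b]$, and let $\Z_0$ be given by \eqref{eq:onset_set}. The following are equivalent.
\begin{enumerate}
\item[(i)] Some causal controller retains the bounds from $\Z_0$.
\item[(ii)] Some consistent envelope satisfies \eqref{eq:onset} and
\begin{equation}
 \max_j\sup_{t\in I}E_j(t)/\rho_j(t)<1.
 \label{eq:margin}
\end{equation}
\item[(iii)] A feedback \eqref{eq:controller} retains the bounds from $\Z_0$.
\end{enumerate}
In particular, (i) does not depend on $m$. For any $E$ as in (ii) and any $\delta>0$, the feedback can be chosen so that
\begin{equation}
 \|\bw_j(t)\|\le E_j(t)+\delta\qquad(t\in I,\ j=1,\dots,N).
 \label{eq:follow}
\end{equation}
On $I=[t_a,\infty)$, (i) still implies (ii). There, (iii) and \eqref{eq:follow} follow if (ii) holds with $a-\gamma$ in place of $a$ for some $\gamma>0$.
\end{theorem}
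\begin{IEEEproof}
The feedback is causal, so (iii) implies (i). The set $\Z_0$ contains $(x_0\bn,(-\kappa_0x_0\pm y_0)\bn)$ for every unit $\bn$. Hence Proposition~\ref{prop:necessary} shows that (i) implies (ii), on either type of interval.

Assume (ii), and replace each $E_j$ by $E_j+\delta'\kappa_j$ with $\delta'>0$. This raises $R_j(t,s)$ by $\delta'\kappa_j(s)$ and $E_1(t)$ by $\delta'$. The new envelope is consistent with the same $V$, satisfies \eqref{eq:onset}, and has first component at least $\delta'$. Proposition~\ref{prop:lift} gives an $a$-tube that contains $\Z_0$ at time $t_a$ and on which $\|\bw_j\|\le E_j+\delta'\kappa_j$. Replace its support function by
\begin{equation}
 H_t(\bl)+\gamma\int_{t_a}^t\|\bl_2+(t-r)\bl_1\|\,dr,\qquad\gamma>0.
 \label{eq:inflate}
\end{equation}
Substitution in \eqref{eq:tube} shows that \eqref{eq:inflate} defines an $(a-\gamma)$-tube. It contains the previous tube and, on the compact interval $I$, lies within distance $O(\gamma)$ of it.

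Choose $\delta'$ and $\gamma$ small, and then $\varepsilon\le\gamma/(4\lambda)$ small. All points within distance $\varepsilon$ of the new tube then satisfy \eqref{eq:follow} and $\|\bw_j\|\le\chi\rho_j$ for some $\chi<1$. Proposition~\ref{prop:aim} yields (iii).

On $[t_a,\infty)$, apply Proposition~\ref{prop:lift} to $a-\gamma$ and omit \eqref{eq:inflate}. Assumption~\ref{ass:reference} makes the choices of $\delta'$ and $\varepsilon$ uniform in time.
\end{IEEEproof}

The tubes in this proof are invariant under orthogonal maps applied simultaneously to $\be$ and $\bnu$. By uniqueness of the nearest point, $\hat\be$ and $\hat\bnu$ lie in the span of $\be$ and $\bnu$. Evaluating \eqref{eq:controller} is thus a convex problem in at most four variables, for any $m$.

Condition (ii) can also be checked by a monotone iteration, in the manner of Chentsov's programmed iterations \cite{Chentsov1976}. Fix $\chi<1$ and start from $E^{(0)}_j=\chi\rho_j$. Leave the components $j\ge2$ unchanged and set
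\[
 E_1^{(i+1)}(t)=\max\{x:(x,y)\in K^{(i)}(t)\},
\]
where $K^{(i)}$ belongs to $E^{(i)}$. By induction, every consistent envelope below $E^{(0)}$ lies below every $E^{(i)}$. None exists if some $K^{(i)}(t)$ is empty. Otherwise the iterates decrease, and their limit has the sets $\bigcap_iK^{(i)}(t)$. A limit point of the maximizers shows that the limit is consistent. It is the largest consistent envelope below $E^{(0)}$, so \eqref{eq:onset} need only be checked for it.

A single onset state $\bz_0=(\be_0,\bnu_0)$ \emph{passes the scalar test} if some consistent envelope satisfies \eqref{eq:margin} and
\begin{equation}
 \|\kappa_j(s)\be_0+\psi_j(t_a,s)\bnu_0\|\le R_j(t_a,s)
 \label{eq:single}
\end{equation}
for all $j$ and $s\in I$. For $\eta_L=0$ and $j=1$, this inequality gives the complete-loss test of \cite[Thm.~1]{Dong2026}.

\begin{corollary}[A single onset state]\label{cor:single}
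Let $I=[t_a,t_b]$. If some causal controller retains the bounds from $\bz_0$, then a feedback \eqref{eq:controller} does too, and $\bz_0$ passes the scalar test. Conversely, if $\bz_0$ passes, a feedback \eqref{eq:controller} retains the bounds from $\frac\pi4\bz_0$. It can be chosen to do so from $\bz_0$ itself when $\be_0$ and $\bnu_0$ are linearly dependent.
\end{corollary}
\begin{IEEEproof}
Condition \eqref{eq:single} is equivalent to \eqref{eq:shadow} at $t_a$ for all unit $\bn$. It is therefore necessary by Proposition~\ref{prop:necessary}. By convexity, the tube of that proposition satisfies $\|\bw_j\|\le\chi\rho_j$. Enlarging it by \eqref{eq:inflate} and applying Proposition~\ref{prop:aim} gives the feedback.

For the converse, repeat the proof of Theorem~\ref{thm:exact} with Proposition~\ref{prop:lift}(c) in place of (b). If $\bz_0=(x\bn,y\bn)$ with $x\ge0$ and $\|\bn\|=1$, then $(x,y)\in K(t_a)$. Apply Theorem~\ref{thm:exact} with $(x_0,\kappa_0,y_0)=(x,-y/x,0)$ if $x>0$, and with $(0,0,|y|)$ if $x=0$.
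\end{IEEEproof}

\paragraph{Loss duration and recovery}
Let $a=-D<0$ on finitely many loss intervals of length $T>0$, at least one, and let $a=A>0$ elsewhere. Define
\begin{equation}
 \rho_*=\frac{DT^2}{2}\Bigl(1+\frac DA\Bigr),\qquad
 S_*=\frac{DT}{A}+2\sqrt{\frac{\rho_*}{A}}.
 \label{eq:rho_star}
\end{equation}

\begin{corollary}[Exact loss and recovery times]\label{cor:recovery}
Consider the position-only problem on $[t_a,t_b]$ with this authority, $\bz(t_a)=\bm0$, and constant $\rho_1$. Suppose the last loss ends at least $DT/A$ before $t_b$. No radius $\rho_1\le\rho_*$ can be retained. All radii $\rho_1>\rho_*$ can be retained if and only if the gaps between consecutive losses are at least $S_*$.
\end{corollary}
\begin{IEEEproof}
Put $\tau_1=T+DT/A$, $\tau_2=\tau_1+\sqrt{\rho_*/A}$, and $\tau_3=T+S_*$. Let $X\ge0$ be the $C^1$ function supported on $[0,\tau_3]$ with $\ddot X=D,-A,A$ on $(0,T)$, $(T,\tau_2)$, $(\tau_2,\tau_3)$, respectively. It increases to $X(\tau_1)=\rho_*$ and then decreases, with $X(\tau_2)=\rho_*/2$. If the last loss starts at $t_f$, any consistent envelope has $R_1(t_f,t_f+\tau_1)\ge0$. This says $E_1(t_f+\tau_1)\ge\rho_*$, which proves the first claim.

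\emph{Sufficiency:} Let $E_1$ be the sum of the translates $X_i$ of $X$ that start at the loss onsets, and let $V=\dot E_1$. The translates do not overlap, so $E_1\le\rho_*$ and $\ddot E_1+a\ge0$. With $L=E_1(t)+(s-t)V(t)$, Taylor's formula gives
\[
 R_1(t,s)=L+\int_t^s(s-r)(\ddot E_1+a)\,dr\ge L.
\]
If $V(t)\ge0$, then $L\ge0$ and \eqref{eq:consistent} holds. Otherwise $t$ lies on the descending part of some $X_i$, and $\ddot E_1+a\ge2\ddot X_i$ after $t$. Then $R_1(t,s)+L\ge2X_i(s)\ge0$, so \eqref{eq:consistent} holds again. The inequalities for $j=2$ hold with a large constant $E_2$. Apply Theorem~\ref{thm:exact} with $\rho_2=2E_2$ and $x_0=y_0=0$.

\emph{Necessity:} Suppose all radii above $\rho_*$ can be retained and some gap is shorter than $S_*$. Take the last such gap. Shift time so that the adjacent losses start at $0$ and $s<\tau_3$. The second is followed by at least $DT/A$ time units with $a=A$.

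For every $\epsilon>0$, Proposition~\ref{prop:necessary} and the shift by $\delta'$ in the proof of Theorem~\ref{thm:exact} give a consistent envelope with $\inf E_1>0$ and $E_1\le\rho_*+\epsilon$. Every $(x,y)\in K(s)$ satisfies
\[
 |x+(\tau_1-r)y|\le\epsilon+Ar^2/2\qquad(0\le r\le DT/A).
\]
The choices $r=0$ and $r=\sqrt\epsilon$ show that $x,y=O(\sqrt\epsilon)$ as $\epsilon\to0$. Let $t=\min\{\tau_2,s\}$. Use $R_1(0,t)\ge0$, and then \eqref{eq:planar} with $\psi(r)=t-r$, to obtain
\[
 X(t)\le E_1(t)=k_t(1,0)\le O(\sqrt\epsilon)+A(s-t)^2/2.
\]
Let $\epsilon\to0$. If $s\le\tau_2$, this contradicts $X(s)>0$. If $s>\tau_2$, it gives $A(s-\tau_2)^2\ge\rho_*$, which contradicts $s<\tau_3$.
\end{IEEEproof}
In this setting, a single loss can be tolerated exactly when $T<\sqrt{2A\rho_1/[D(A+D)]}$.

\subsection{Fixed Feedback for Losses of Unknown Timing}
The tube in \eqref{eq:controller} depends on the future of $\eta_L$, whereas the feedback of \cite{Dong2026} does not. We now remove this dependence for the position-only problem on $[0,\infty)$. Given $\bar a,\sigma,\lambda>0$, put
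\[
 q(t)=\bar a+M(t)+\lambda^2\|\be(0)\|\mathrm e^{-\lambda t}-\eta(t)b_-U.
\]
Suppose that, for all $0\le t\le s$,
\begin{equation}
 \int_t^sq\,dr\le\sigma,\qquad
 \|\bnu(0)+\lambda\be(0)\|+\int_0^sq\,dr\le\sigma.
 \label{eq:budget}
\end{equation}
For $\bz(0)=\bm0$, this says that the integral of the actual net authority over any interval of length $T$ is at least $\bar aT-\sigma$. It has the form of Cruz's burstiness constraint \cite{Cruz1991} and permits complete losses at unknown times.

Choose $h>0$, and set $\bar\sigma=\sigma+2h$ and $\tau=2\bar\sigma/\bar a$. With $\bze(t)=\bm0$ for $t<0$, the feedback is
\begin{equation}
\begin{aligned}
 \bze(t)&=\bnu(t)+\lambda\be(t)+\int_0^\tau\frac{1-\lambda(\tau-r)}{\tau}\bze(t-r)\,dr,\\
 \bu&=\proj_{\mathbb B_U}(-U\bze/h).
\end{aligned}\label{eq:average}
\end{equation}

\begin{theorem}[Sharp radius under a loss budget]\label{thm:blind}
Consider the position-only problem on $[0,\infty)$, in any dimension.
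\begin{enumerate}
\item[(a)] Under \eqref{eq:budget}, the solution with the feedback \eqref{eq:average} is global and satisfies
\begin{equation}
\begin{aligned}
 \|\be(t)\|&\le\|\be(0)\|\mathrm e^{-\lambda t}+(\sigma+2h)^2/\bar a,\\
 \|\bnu(t)\|&\le\lambda\|\be(0)\|\mathrm e^{-\lambda t}+2(\sigma+2h).
\end{aligned}\label{eq:blind}
\end{equation}
\item[(b)] For every integer $\ell\ge4$, there are constants $M,U$ and a periodic profile $\eta=\eta_L$ satisfying \eqref{eq:budget} with $\bz(0)=\bm0$, for which every causal controller has a worst-case envelope with $\sup_tE_1(t)\ge(1-3/\ell)\sigma^2/\bar a$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Define
\[
 \bxi_1=\frac1\tau\int_0^\tau\bze(t-r)\,dr,\quad
 \bxi_2=\int_0^\tau\Bigl(1-\frac r\tau\Bigr)\bze(t-r)\,dr.
\]
Then $\bze=\bnu+\bxi_1+\lambda(\be-\bxi_2)$, $\dot\bxi_1=[\bze(t)-\bze(t-\tau)]/\tau$, and $\dot\bxi_2=\bze-\bxi_1$. The method of steps gives a unique maximal solution. These identities imply $\frac{d}{dt}(\be-\bxi_2)=-\lambda(\be-\bxi_2)$. Consequently,
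\begin{equation}
 \be=\be(0)\mathrm e^{-\lambda t}+\bxi_2,\qquad
 \bnu=\bze-\bxi_1-\lambda\be(0)\mathrm e^{-\lambda t}.
 \label{eq:split}
\end{equation}

By \eqref{eq:budget}, $\|\bze(0)\|\le\sigma$. Suppose $\|\bze\|$ first reaches $\bar\sigma$ at time $s$. Let $t$ be the last time in $[0,s]$ with $\|\bze(t)\|\le h$, or $t=0$ if there is none. On $(t,s)$ the input is saturated and $\|\dot\bxi_1\|\le2\bar\sigma/\tau=\bar a$. Differentiating the second identity in \eqref{eq:split} and using \eqref{eq:bounds} gives $\frac{d}{dr}\|\bze\|\le q$ almost everywhere there. By \eqref{eq:budget}, $\|\bze(s)\|\le\sigma+h<\bar\sigma$, a contradiction.

Hence $\|\bze\|,\|\bxi_1\|\le\bar\sigma$ and $\|\bxi_2\|\le\bar\sigma\tau/2=\bar\sigma^2/\bar a$. Now \eqref{eq:split} gives \eqref{eq:blind} and excludes finite escape.

(b) Put $L=2\sigma/\bar a$ and $\Delta=L/\ell$. Let $\beta$ be the $\Delta$-periodic trapezoidal function that rises from $\beta(0)=0$ to $\sigma$ in time $\Delta/\ell$, stays constant, and returns to zero during the last $\Delta/\ell$ of the period. Its mean is $\bar\beta=(1-1/\ell)\sigma$. Take $M=\ell\sigma/\Delta$ and $\eta b_-U=M+\bar a-\dot\beta\ge0$, with $U$ large enough that $\eta\le\bar\eta$. Then $a=\bar a-\dot\beta$ and $q=\dot\beta$, so \eqref{eq:budget} holds.

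When $t$ and $s$ are multiples of $\Delta$, integration by parts gives
\[
 \int_t^s(s-r)a(r)\,dr=\bar a(s-t)^2/2-\bar\beta(s-t).
\]
By Proposition~\ref{prop:necessary}, the worst-case envelope of any causal controller satisfies \eqref{eq:consistent}. With $F_i=E_1(i\Delta)$ and $V_i=V(i\Delta)$,
\[
\begin{aligned}
 F_i+\Delta V_i&\le F_{i+1}+\bar a\Delta^2/2-\bar\beta\Delta,\\
 -F_i-LV_i&\le F_{i+\ell}+\bar aL^2/2-\bar\beta L.
\end{aligned}
\]
Multiply the first inequality by $\ell$ and add the second:
\[
 \ell(F_{i+1}-F_i)+F_i+F_{i+\ell}\ge2(1-3/\ell)\sigma^2/\bar a.
\]
If $(F_i)$ is unbounded, the claim holds. Otherwise, average over $i=0,\dots,n-1$ and let $n\to\infty$. The first term telescopes and its average tends to zero, which leaves $\sup_iF_i\ge(1-3/\ell)\sigma^2/\bar a$.
\end{IEEEproof}
Thus advance knowledge of the profile does not improve the best radius that depends only on $\sigma$ and $\bar a$. The constants $M$ and $U$ in (b) grow with $\ell$. A particular profile may allow a smaller radius, which Theorem~\ref{thm:exact} determines on each finite horizon.

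\section{Input Requirements and Examples}\label{sec:input}
For a scalar plant, \cite[Prop.~3]{Dong2026} computes the critical effectiveness from the stopping distance. The same value holds in every dimension for the feedback \eqref{eq:controller}.

\begin{proposition}[The feedback reaches the plant threshold]\label{prop:threshold}
Let $I=[0,\infty)$, $N=2$, $\rho_1=\rho_2=1$, and $\kappa_2=0$. Let $M=D_0$ and $\eta_L$ be constant. In \eqref{eq:onset_set}, take $\kappa_0=0$, $0\le x_0<1$, and $0<y_0<1$. For every $m$, the bounds can be retained if and only if
\begin{equation}
 \eta_L>\eta_{\rm crit}=\frac{D_0+y_0^2/[2(1-x_0)]}{b_-U}.
 \label{eq:critical}
\end{equation}
In that case a feedback \eqref{eq:controller} retains them.
\end{proposition}
\begin{IEEEproof}
Conditions \eqref{eq:onset} and \eqref{eq:margin} require $x_0+sy_0\le\chi+as^2/2$ for some $\chi<1$ and all $s\ge0$. Hence $a>0$ and $x_0+y_0^2/(2a)<1$, which is \eqref{eq:critical}. Conversely, choose $\gamma\in(0,a)$ such that the constant $E_1=x_0+y_0^2/[2(a-\gamma)]$ is below $1$. With $E_2=y_0$ and $V=0$, condition (ii) of Theorem~\ref{thm:exact} holds for $a-\gamma$.
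\end{IEEEproof}

Table~\ref{tab:thresholds} uses the data $U=3$, $x_0=0$, and $y_0=0.1$ of \cite{Dong2026}. The level obtained there also pays for that feedback's own auxiliary bound, which is not part of the physical constraint.
\begin{table}[!t]\centering\footnotesize
\caption{Effectiveness needed for the physical constraint}\label{tab:thresholds}
\begin{tabular*}{0.96\columnwidth}{@{\extracolsep{\fill}}lcc@{}}\toprule
$(D_0,b_-)$&$(0.05,1)$&$(0.06,0.9)$\\\midrule
Plant threshold $\eta_{\rm crit}$&0.01833&0.02407\\
Sufficient level in \cite{Dong2026}&0.1436&0.1632\\
Threshold for feedback \eqref{eq:controller}&0.01833&0.02407\\\bottomrule
\end{tabular*}
\end{table}

One might try to extend the complete-loss test by requiring only $R_1(t,s)\ge0$, which treats each terminal time $s$ separately. The first example below shows that this fails. The second concerns the constant in Corollary~\ref{cor:single}.

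\begin{proposition}[Two limits of simpler tests]\label{prop:limits}
\mbox{}
\begin{enumerate}
\item[(a)] There is a net authority on $[0,\infty)$ with $|a|\le1$ and $\int_t^s(s-r)a(r)dr\ge-1$ for all $t\le s$, for which the worst-case position envelope of every causal controller is unbounded.
\item[(b)] For $m\ge2$, the factor $\pi/4$ in Corollary~\ref{cor:single} cannot be replaced by a larger constant.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) Put $t_i=10^i$ for $i\ge1$. Let $\beta$ consist of symmetric triangles of height $1$ on the intervals $[t_i,t_i+2]$. Let $b=1/(8t_i)$ on $[t_i+2,t_i+3]$. Both functions vanish elsewhere. Take $a=b-\dot\beta$, realized by $M=1$ and $\eta_Lb_-U=1+a$. Then
\[
 \int_t^s(s-r)a\,dr=\int_t^s(s-r)b\,dr-\int_t^s\beta\,dr+(s-t)\beta(t).
\]
If $[t,s]$ meets $n\ge1$ triangles, it contains the $n-1$ pulses between them. Each contributes at least $1$ to the first term on the right, since $t_{i+1}-t_i-3\ge8t_i$. Each triangle has area $1$, so the total is at least $-1$. For $n=0$ the total is nonnegative.

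Suppose a worst-case envelope $E_1$ is bounded. At a time with $\beta(t)=0$, divide \eqref{eq:consistent} by $s-t$ and let $s\to\infty$. This gives $V(t)\ge-\int_t^\infty b\,dr$. Thus $V(t_i)\ge-1/72$ and $V(t_i+3)\ge-1/(72t_i)$. Applying \eqref{eq:consistent} on $[t_i,t_i+3]$ and on $[t_i+3,t_{i+1}]$ yields
\[
 E_1(t_{i+1})\ge E_1(t_i)+1-\tfrac1{160}-\tfrac1{24}-\tfrac18>E_1(t_i)+\tfrac45,
\]
a contradiction.

(b) Take $I=[-L,L]$, $M=0$, $a(t)=(1+t^2)^{-3/2}$, $N=2$, and $\kappa_2=0$. Put
\[
 E_1(t)=\int_t^L(r-t)a(r)\,dr,\qquad E_2(t)=\int_t^La(r)\,dr,
\]
and $\rho_j=E_j+\epsilon$ with $\epsilon>0$. For a measurable $\omega$ with $|\omega|\le1$, let $x(t)=\int_t^L(t-r)a(r)\omega(r)dr$. Then $|x|\le E_1$, $|\dot x|\le E_2$, and $|\ddot x|\le a$. By Taylor's formula, $(x(t),\dot x(t))\in K(t)$. The choice $\omega=-1$ shows that $E$ is consistent.

At $t=-L$, the points $(x+L\dot x,\dot x)=\int_{-L}^L(-r,1)a\omega\,dr$ fill a compact convex set with support function $\int_{-L}^L|c_2-rc_1|a(r)dr$. The substitution $r=\tan\varphi$ shows that this function tends to $2$ uniformly on the unit circle as $L\to\infty$. Given $c\in(0,2)$, the set therefore contains the disc of radius $c$ for large $L$. Choose orthonormal $\bn_1,\bn_2$, and define $\bz_0$ by $\be_0+L\bnu_0=c\bn_1$ and $\bnu_0=c\bn_2$. All projections $(\bn\T\be_0,\bn\T\bnu_0)$ then lie in $K(-L)$, so $\bz_0$ passes the scalar test.

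Suppose the bounds are retained from $\theta\bz_0$. On the test plant, the function $Y=\bn_1\T\be+(\bn_2-t\bn_1)\T\bnu$ satisfies
\[
 Y(-L)=2\theta c,\quad|\dot Y|\le\frac1{1+t^2},\quad|Y(L)|\le(2+L)\epsilon.
\]
Hence $2\theta c\le\pi+(2+L)\epsilon$. If $\theta>\pi/4$, this fails when we choose $c$ close to $2$, then $L$, and then $\epsilon$ small.
\end{IEEEproof}

\section{Numerical Results}\label{sec:numerical}
We evaluate the formulas for the spacecraft data of \cite{Dong2026}. No simulation is involved. During the loss on $[10,11]$~s, the data are $b_-=1/120$~kg$^{-1}$, $U=35$~N, $\eta_L=0.30$, and $M=0.1816$~m/s$^2$, so $a=-0.0941$~m/s$^2$. With $\lambda=1.45$~s$^{-1}$, the bound $M$ is stated there for $\|\bz\|_\lambda\le0.280$~m/s, and the onset set is $\|\bz\|_\lambda\le0.006$~m/s. That onset set lies in \eqref{eq:onset_set} for $\kappa_0=1.45$, $x_0=0.006/1.45$, and $y_0=0.006$.

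An uncontrolled plant with disturbance bound $0.0941$ has the same net authority. By Proposition~\ref{prop:necessary}, its worst-case envelope for $\kappa_2=0$,
\[
\begin{aligned}
 E_1(10+r)&=x_0|1-1.45r|+y_0r+0.04705r^2,\\
 E_2(10+r)&=0.012+0.0941r,
\end{aligned}
\]
is consistent and satisfies \eqref{eq:onset}. Theorem~\ref{thm:exact} therefore applies with the constant radii $0.055$~m and $0.107$~m/s. On the corresponding set $\D$ we have $\|\bz\|_\lambda<0.21$~m/s, so the stated $M$ is valid there. With the parameters and position funnel of \cite{Dong2026}, the gain in \eqref{eq:source_aux} is below $2.29$~s$^{-1}$. Hence $\|\be_v\|<0.233$~m/s.

Table~\ref{tab:spacecraft} compares the guarantees. Each reserve is one minus the squared ratio of an error to its radius in \cite{Dong2026}. These radii are at least $0.5657$~m and $0.4464$~m/s on the interval. By \eqref{eq:onset} with $s=11$, no causal controller can guarantee a position error below $0.0549$~m from the set \eqref{eq:onset_set} for this uncertainty class.
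\begin{table}[!t]\centering\footnotesize
\caption{Guarantees over the one-second spacecraft loss}\label{tab:spacecraft}
\begin{tabular*}{0.96\columnwidth}{@{\extracolsep{\fill}}lcc@{}}\toprule
Quantity&\cite[Prop.~2]{Dong2026}&Feedback \eqref{eq:controller}\\\midrule
Position error below (m)&0.191&0.055\\
Position reserve above&0.8867&0.990\\
Auxiliary reserve above&0.4015&0.727\\\bottomrule
\end{tabular*}
\end{table}

If the same $M$ is taken as a global bound and the effectiveness alternates between $0$ and $1$, then $D=0.1816$ and $A\approx0.1101$~m/s$^2$. By Corollary~\ref{cor:recovery}, a one-second complete loss from zero error requires a radius above $\rho_*\approx0.241$~m. Repeating it costs no additional radius exactly when the gaps are at least $S_*\approx4.61$~s.

\section{Conclusion}
For a time-varying acceleration bound, linear auxiliary errors, and onset states specified by two norms, preservation of prescribed bounds on a finite horizon is equivalent to the existence of a suitable consistent scalar envelope. The condition is independent of the dimension, and a Lipschitz projected radial feedback attains it. For an individual onset state, the same feedback class remains as capable as any causal controller, and the scalar test is exact up to the sharp factor $\pi/4$. Under an integral loss budget, a feedback that ignores the timing of the losses approaches the best uniform radius $\sigma^2/\bar a$. Exact conditions that exploit a state-dependent drift, or that treat the nonlinear auxiliary error \eqref{eq:source_aux}, are not obtained here.

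\end{document}
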